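# Active Pairing for Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many paired examples canonical correlation analysis (CCA) needs when unpaired data are plentiful and the learner chooses which examples of the first view to pair. We give a mirror descent algorithm that draws its queries from its own iterate. After $T$ queries, its expected suboptimality in the rank-$k$ population objective is $O(k\sqrt{(d_x+d_y)/T})$, for every distribution with finite second moments. This rate is minimax optimal. If the queries are fixed in advance, the optimal rate is $\sqrt{kd_xd_y/T}$, and with i.i.d. pairs there is no uniform rate. Two rounds of queries recover the adaptive rate up to a logarithm. The two-round algorithm also approximates a matrix product in spectral norm when one factor is hidden, at a cost governed by the sum of the stable ranks instead of their product.

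## 1 Introduction

Let $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$ be two views of a random object, with joint law $\mathcal D$. CCA extracts $k$ linear features from each view by finding $\tilde U\in\mathbb R^{d_x\times k}$ and $\tilde V\in\mathbb R^{d_y\times k}$ that

$$\text{maximize }\operatorname{Tr}(\tilde U^\top C_{xy}\tilde V)\quad\text{subject to}\quad\tilde U^\top C_x\tilde U=\tilde V^\top C_y\tilde V=I_k,\tag{1}$$

where $C_x=\mathbb E[xx^\top]$, $C_y=\mathbb E[yy^\top]$ and $C_{xy}=\mathbb E[xy^\top]$.

Arora, Marinov, Mianjy and Srebro [2] solve Problem (1) from i.i.d. pairs by stochastic mirror descent on a convex relaxation. They assume that $\|x\|^2,\|y\|^2\le B$ and $C_x,C_y\succeq rI$, and their sample complexity is polynomial in $B/r$. This ratio is at least $\max\{d_x,d_y\}$ and can be arbitrarily larger.

Two details of their work suggest a different way of counting samples. Their auxiliary sample enters only through estimates of $C_x$ and $C_y$, so it need not be paired. They also note that unbiased gradients would be available if the marginals were known. Marginals are often cheap, while pairs are expensive: one can collect videos and text separately, but must pay to have a chosen video annotated. We therefore ask:

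> If unpaired data supply the whitening, and the learner chooses which $x$ to pair, how many pairs does CCA need?

The first difficulty is that the first view does not reveal which examples matter. Let $x=\pm\sqrt{d_x}\,e_h$ with $h$ uniform, and let $y=0$ unless $h$ equals a hidden index $h_*$. All values of $x$ have the same leverage. A fixed design spends a $1/d_x$ fraction of its budget on $h_*$, where about $d_y$ pairs are needed. In this example it is easy to adapt. In general, the examples that matter form an arbitrary set, and the law of $y$ given $x$ is unrestricted.

The second difficulty is that $y$ has only two moments, so the stochastic gradients are unbounded. Discarding large gradients is unsafe, because a rare event can carry all of the correlation, as it does in the example.

We show that both difficulties can be overcome. For $k=1$, the answer is $\Theta((d_x+d_y)/\epsilon^2)$ pairs.

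### 1.1 Notation

The Euclidean and spectral norms are written $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. The stable rank is $\operatorname{sr}(X)=\|X\|_F^2/\|X\|^2$. We set $d=d_x+d_y$ and $L=1+\log d$, and assume $1\le k\le\min\{d_x,d_y\}$. We use the convention $0/0=0$.

### 1.2 Problem Formulation

We assume only that $C_x$ and $C_y$ are finite and invertible. Define

$$a=C_x^{-1/2}x,\qquad b=C_y^{-1/2}y,\qquad G=\mathbb E[ab^\top].$$

The singular values $\rho_1\ge\rho_2\ge\cdots$ of $G$ are the canonical correlations. If $U$ and $V$ each have $k$ orthonormal columns, then $(C_x^{-1/2}U,\,C_y^{-1/2}V)$ is feasible for Problem (1), with suboptimality

$$\operatorname{err}(U,V)=\sum_{i\le k}\rho_i-\operatorname{Tr}(U^\top GV).$$

The learner knows the law of $x$ and the matrix $C_y$. Theorem 2.3 replaces this knowledge by finite unpaired samples.

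In a *query*, the learner draws $x$ from a density $q$ of its choice, taken relative to the law of $x$, and receives a fresh draw of $y$ from $\mathcal D(\cdot\mid x)$. For a finite pool, this means picking an item and revealing its second view. An *adaptive* learner sees each answer before making the next query. A *one-round* learner chooses all its points before seeing any answer, and a *two-round* learner submits two batches. A *passive* learner receives i.i.d. pairs.

### 1.3 Related Work

The statistical analyses of CCA that we know of are passive. The suboptimality bound of [2] has order $k(B/r)^2\sqrt{\log d/T}$. Later work improves the sample and memory requirements under boundedness or tail conditions [7, 14], and gives minimax rates for Gaussian data [16]. By Theorem 4.1, no passive method can do better than order $k\sqrt{B/(rT)}$ in the model of [2]. CCA from unpaired data is studied in [6], and the active acquisition of pairs for multimodal learning in [18]. To our knowledge, the query complexity of Problem (1) has not been studied.

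The closest results concern approximate matrix multiplication. Sampling rows according to their norms in *both* factors gives a spectral guarantee governed by the sum of the stable ranks [20, Section 6.4]. Cohen, Nelson and Woodruff [11] remove the logarithm from this bound by sketching or by deterministic row selection. These methods read all of both factors, as do the CCA sketches of [5] and the spectral regression coresets of [8]. When only one factor is visible, the classical guarantee is in Frobenius norm [13]. Converting it to spectral norm costs the *product* of the stable ranks.

In active least squares, Chen and Price [10] attain the optimal label complexity without adapting to the labels. Our results show that CCA behaves differently.

We use several known ideas. The relaxation, and capping and rounding for it, are from [2, 23]. The square-root potential is from [3] and, for matrices, [1]. Sampling from the iterate and biasing estimates upward are bandit techniques [4, 15]. Sampling distributions are learned from data in [9, 17], and our two-round design uses the update of [22]. The new ingredients are the query distributions and the treatment of large gradients.

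### 1.4 Contributions

- We determine the minimax rate of adaptive CCA for all $k,d_x,d_y,T$. It is $\Theta(k\min\{1,\sqrt{d/T}\})$, with no eigengap, boundedness or conditioning assumption.
- We show that the one-round minimax rate is $\Theta(\min\{k,\sqrt{kd_xd_y/T}\})$. For $k=1$, adaptivity therefore reduces the number of pairs from order $d_xd_y/\epsilon^2$ to order $(d_x+d_y)/\epsilon^2$.
- We give a two-round algorithm that estimates all of $G$ to spectral error $\epsilon$ with $O(d\log d/\epsilon^2)$ queries. When $d_x=d_y$, this is optimal even among adaptive methods.
- We approximate a matrix product with one factor hidden, matching the bound for independent row sampling with both factors known. We apply this to active regression in spectral norm.

## 2 Active Mirror Descent for CCA (AMD-CCA)

In Algorithm 1 and its analysis, we identify $a$ with $(a,0)\in\mathbb R^d$ and $b$ with $(0,b)\in\mathbb R^d$. Then $C=\mathbb E[ab^\top+ba^\top]$ is the self-adjoint dilation of $G$, and its top $k$ eigenvalues are $\rho_1,\dots,\rho_k$. Following [2], we work with the relaxation

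$$\text{maximize }\langle M,C\rangle\quad\text{over}\quad\mathcal M=\{M:\ 0\preceq M\preceq I,\ \operatorname{Tr}M=k\}.\tag{2}$$

We use the potential $-2\operatorname{Tr}M^{1/2}$, whose Bregman divergence is

$$\Delta(N,M)=\operatorname{Tr}(NM^{-1/2})+\operatorname{Tr}M^{1/2}-2\operatorname{Tr}N^{1/2}=\|M^{-1/4}(N^{1/2}-M^{1/2})\|_F^2 .$$

The algorithm queries points that are large in the geometry of the current iterate. If the importance-weighted gradient is small, it takes the usual step. Otherwise it ignores the direction of $b_t$ and increases the weight on $a_t$, which makes similar points more likely to be queried again.

---

**Algorithm 1** Active Mirror Descent for CCA (AMD-CCA)

**Input:** budget $T$, step size $\eta$. **Output:** $U,V$.

1. Set $S_1=\sqrt{k/d}\,I$. Throughout, $M_t=S_t^2$.
2. For $t=1,\dots,T$:
   - Query a pair $(a_t,b_t)$ from the density
   $$q_t(a)=\frac12\left(\frac{a^\top M_ta}{\langle M_t,\mathbb E[aa^\top]\rangle}+\frac{a^\top S_ta}{\langle S_t,\mathbb E[aa^\top]\rangle}\right),$$
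   and set $w_t=\eta/q_t(a_t)$.
   - Set
   $$Z_t=\begin{cases}w_t(a_tb_t^\top+b_ta_t^\top)&\text{if }16w_t^2(a_t^\top S_ta_t)(b_t^\top S_tb_t)\le1,\\ a_ta_t^\top/(2a_t^\top S_ta_t)&\text{otherwise.}\end{cases}$$
   - Set $S_{t+1}^{-1}=\max\{I,\ S_t^{-1}-Z_t+\nu_tI\}$. The maximum acts on eigenvalues, and $\nu_t\in\mathbb R$ is chosen so that $\operatorname{Tr}S_{t+1}^2=k$.
3. Round $\bar M=\frac1T\sum_{t=1}^TM_t$ to $(U,V)$ using Lemma A.2.

---

The analysis rests on an inequality that holds for every answer $b_t$, however large.

**Lemma 2.1.** *For every $N\in\mathcal M$ and every $t$,*

$$w_t\langle N-M_t,\ a_tb_t^\top+b_ta_t^\top\rangle\le\Delta(N,M_t)-\Delta(N,M_{t+1})+w_t^2R_t,$$

*where*

$$R_t=24\,(a_t^\top M_ta_t)(b_t^\top S_tb_t)+(a_t^\top S_ta_t)\;b_t^\top(4M_t+2N)b_t .$$

Each term of $R_t$ is a quadratic form in $a_t$ times a quadratic form in $b_t$. Under passive sampling its mean is a fourth moment, which may be infinite. The density $q_t$ cancels the two forms in $a_t$ and leaves only second moments of $b$.

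**Theorem 2.2.** *For every $\mathcal D$, Algorithm 1 with $\eta=1/\sqrt{30kT}$ satisfies*

$$\mathbb E[\operatorname{err}(U,V)]\le22\,k\sqrt{d/T}.$$

*The bound remains true, with $G=\mathbb E[ab^\top]$ and $\rho_i$ its singular values, if $b$ only satisfies $\mathbb E[bb^\top]\preceq I$.*

We now return to the model of [2], where the marginals are unknown. The learner has a pool of $n$ i.i.d. items with their second views hidden, together with $n$ independent unpaired draws $y_i'$. It sets

$$\hat C_x=\frac1n\sum_ix_ix_i^\top,\qquad\hat C_y=\frac{1+\gamma}{1-\gamma}\cdot\frac1n\sum_iy_i'y_i'^\top .$$

It runs Algorithm 1 on the pool, whitening with these matrices, and returns $\tilde U=\hat C_x^{-1/2}U$ and $\tilde V=\hat C_y^{-1/2}V$.

**Theorem 2.3.** *Suppose that $\|x\|^2,\|y\|^2\le B$ almost surely and $C_x,C_y\succeq rI$. Let $0<\gamma\le1/5$ and $n\ge9(B/r)\gamma^{-2}\log(4d/\delta)$. With probability at least $1-\delta$ over the pool and the unpaired draws,*

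$$\sum_{i\le k}\rho_i-\mathbb E[\operatorname{Tr}(\tilde U^\top C_{xy}\tilde V)]\le22\,k\sqrt{d/T}+5k\gamma,$$

$$\|\tilde U^\top C_x\tilde U-I\|\le4\gamma,\qquad\|\tilde V^\top C_y\tilde V-I\|\le4\gamma,$$

*where the expectation is over the algorithm's randomness.*

The proofs are in the Appendix. We add three remarks.

**Comparison with [2]:** The ratio $B/r$ now affects only the amount of unpaired data. The number of pairs needed for accuracy $\epsilon$ falls from $O(k^2(B/r)^4\log d/\epsilon^2)$ to $O(k^2d/\epsilon^2)$. The gain uses the stronger access model, and Theorem 4.1 shows that no passive method can remove the dependence on $B/r$.

**Rounding:** The dilation-based method of [2] does not recover canonical subspaces without a further assumption, such as an eigengap. Rounding the off-diagonal block of $\bar M$ gives an exactly feasible pair with no such assumption.

**Computation:** Each update takes one $d\times d$ eigendecomposition. On a pool of size $n$, evaluating $q_t$ takes $O(nd_x^2)$ operations.

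## 3 Two-Round Sampling for CCA (TRS-CCA)

Annotations are often ordered in batches. With a single batch, the natural design is leverage score sampling, and the argument of [13] gives the following baseline.

**Proposition 3.1.** *Query $T$ pairs from the density $\|a\|^2/d_x$, and let $\hat G$ be the average of $d_xa_tb_t^\top/\|a_t\|^2$. The top $k$ singular vectors of $\hat G$ satisfy $\mathbb E[\operatorname{err}]\le2\sqrt{kd_xd_y/T}$.*

One more batch gives almost the full benefit of adaptivity. In the rest of this section, $a\in\mathbb R^{d_x}$ and $b\in\mathbb R^{d_y}$ need not be white. They have arbitrary finite second moments $\Sigma_a\ne0$ and $\Sigma_b$, and the goal is to estimate $G=\mathbb E[ab^\top]$. The learner knows the law of $a$ and nothing about $b$, not even its scale.

The first round fits a quadratic envelope $\lambda\,a^\top Ma$ to $\|b\|^2$, with $M\succ0$ and $\operatorname{Tr}M=1$. We measure the size of a pair relative to the envelope by

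$$z_M(a,b)=\frac{\|b\|^2}{\|b\|^2+\lambda\,a^\top Ma}\in[0,1].$$

The second round samples according to the envelope and discards pairs that exceed it.

---

**Algorithm 2** Two-Round Sampling for CCA (TRS-CCA)

**Input:** budget $3n$. **Output:** $\hat G$.

1. *First round.* Query $2n$ independent pairs from $p(a)=\|a\|^2/\operatorname{Tr}\Sigma_a$. Call them $(a_t',b_t')$ and $(a_t,b_t)$, for $t\le n$.
2. Set $\lambda=\frac1L\sum_t\|b_t'\|^2/\|a_t'\|^2$.
3. For $t=1,\dots,n$, set
$$M_t=\frac{\exp(\sum_{i<t}Z_i)}{\operatorname{Tr}\exp(\sum_{i<t}Z_i)},\qquad Z_t=z_{M_t}(a_t,b_t)\frac{a_ta_t^\top}{\|a_t\|^2}.$$
4. Set $\bar M=\frac1n\sum_tM_t$ and $q(a)=\frac12\big(p(a)+a^\top\bar Ma/\langle\bar M,\Sigma_a\rangle\big)$.
5. *Second round.* Query $n$ independent pairs from $q$, and return the average $\hat G$ of
$$X=\mathbf 1\{\|b\|^2\le\lambda\,a^\top\bar Ma\}\,\frac{ab^\top}{q(a)}.$$

---

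There is no reason for $\|b\|^2$ to be close to a quadratic function of $a$. It is enough that the pairs exceeding the envelope carry little of the second moment of $a$ in every direction.

**Lemma 3.2.** *Let $\Gamma=\mathbb E[z_{\bar M}(a,b)\,aa^\top]$, where the expectation is over a fresh pair with $\lambda$ and $\bar M$ held fixed. Then, over the first round,*

$$\mathbb E\|\Gamma\|\le\frac{8L\operatorname{Tr}\Sigma_a}{n},\qquad\mathbb E[\lambda\|\Gamma\|]\le8\operatorname{Tr}\Sigma_b .$$

The first bound controls the bias of $\hat G$, and the second controls its variance.

**Theorem 3.3.** *Algorithm 2 satisfies*

$$\big(\mathbb E\|\hat G-G\|^2\big)^{1/2}\le48\sqrt{\frac{L\,\big(\|\Sigma_b\|\operatorname{Tr}\Sigma_a+\|\Sigma_a\|\operatorname{Tr}\Sigma_b\big)}{n}}.$$

*For whitened views, the top $k$ singular vectors of $\hat G$ satisfy $\mathbb E[\operatorname{err}]\le96\,k\sqrt{dL/n}$.*

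Since the distribution is arbitrary, the theorem also applies to fixed matrices.

**Corollary 3.4.** *Let $A\in\mathbb R^{N\times d_x}$ be known, let $Y\in\mathbb R^{N\times d_y}$ be accessible only by reading rows, and let $0<\epsilon\le1$.*

1. *Reading $O((\operatorname{sr}(A)+\operatorname{sr}(Y))L/\epsilon^2)$ rows in two rounds gives $\hat G$ with $\mathbb E\|\hat G-A^\top Y\|\le\epsilon\|A\|\|Y\|$.*
2. *Reading $O(dL(L+1/\epsilon))$ rows in $O(L)$ rounds gives $\hat X$ with $\mathbb E\|A\hat X-Y\|^2\le(1+\epsilon)\min_X\|AX-Y\|^2$.*

## 4 Lower Bounds

Theorem 2.2 and Proposition 3.1 are optimal in their respective models, and passive sampling admits no distribution-free rate.

**Theorem 4.1.** *Fix $k,d_x,d_y,T$ and a learner that is told both marginal laws. There is a distribution on which its expected suboptimality is at least:*

1. *$\frac k8\min\{1,\sqrt{d/T}\}$, if the learner is adaptive;*
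2. *$\frac16\min\{k,\sqrt{kd_xd_y/T}\}$, if it uses one round;*
3. *$\frac k6\min\{1,\sqrt{B/(rT)}\}$, if it is passive. Here $B/r\ge2d$ is arbitrary, and the distribution satisfies the boundedness and eigenvalue assumptions of Theorem 2.3.*

For estimating the whole matrix, both the second round and the logarithm in Theorem 3.3 are necessary.

**Theorem 4.2.** *For whitened views, the worst-case value of $\mathbb E\|\hat G-G\|$ after $T$ queries is at least:*

1. *$\frac1{12}\min\{1,\sqrt{d_xd_y/T}\}$, for one-round learners;*
2. *$\frac1{30}\min\{1,\sqrt{d_x\log d_x/T}\}$, for adaptive learners, when $d_x=d_y\ge2$.*

*The same bounds hold for the supremum, over $N$, $A$ and $Y$, of the expected relative error in Corollary 3.4(1).*

**Unpaired second views are needed:** Suppose $C_y$ is unknown. Let $x=\pm1$ and $y=(x,x)+\xi e_j$, where $j\in\{1,2\}$ is hidden and uniform. Let $\xi$ be independent, equal to $\pm1/p$ with probability $p/2$ each, and zero otherwise. Then $\rho_1=1$. However, $v^\top y$ has correlation at most $2\sqrt p$ with $x$ whenever $|v_j|\ge|v_{3-j}|$. With probability at least $1-Tp$ no outlier appears, and the learner's $v$ is then independent of $j$. As $p\to0$, every learner fails with probability at least $1/2-o(1)$.

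## 5 Discussion

Once the whitening is available, adaptive queries to one view make CCA learnable from a number of pairs linear in the dimension, whatever the distribution. Section 4 shows that this fails without the choice of queries, without adaptivity, or without information on $C_y$. The convex relaxation of [2] plays two roles in the solution: its iterate is the estimate, and it also determines where to sample.

Our guarantees hold in expectation, and we have not evaluated the algorithms empirically. We leave open the exact two-round rate for the CCA objective, which our bounds determine up to a factor $\sqrt{\log d}$, and whether the optimal number of pairs can be reached with $O(dk)$ working memory.

## A Active Mirror Descent for CCA

As $\nu_t$ runs over $\mathbb R$, the trace of $S_{t+1}^2$ varies continuously from $d$ to $0$. Hence a suitable $\nu_t$ exists, and every $M_t$ is a positive definite element of $\mathcal M$. In particular, $q_t$ vanishes only at $a=0$.

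We first prove the standard mirror descent inequality for this potential, and then the rounding lemma.

**Lemma A.1.** *If $\|S_t^{1/2}Z_tS_t^{1/2}\|\le1/2$, then for all $N\in\mathcal M$,*

$$\langle N-M_t,Z_t\rangle\le\Delta(N,M_t)-\Delta(N,M_{t+1})+2\|S_tZ_tS_t^{1/2}\|_F^2 .$$

*Proof.* Write $S=S_t$, $Z=Z_t$ and $J=S^{1/2}ZS^{1/2}$. Let

$$H=S^{-1}-Z=S^{-1/2}(I-J)S^{-1/2}\succ0,\qquad Q=H^{-2}.$$

Expanding the definition of $\Delta$ gives, for every $P\succ0$,

$$\Delta(N,P)+\Delta(P,Q)-\Delta(N,Q)=\langle N-P,\ P^{-1/2}-H\rangle.\tag{3}$$

By construction, $S_{t+1}^{-1}-H=\nu_tI+\Lambda$, where $\Lambda\succeq0$ and $M_{t+1}$ is the identity on the range of $\Lambda$. Since $N$ and $M_{t+1}$ have equal traces, the right side of (3) at $P=M_{t+1}$ is $\langle N-I,\Lambda\rangle\le0$. Thus $\Delta(N,M_{t+1})\le\Delta(N,Q)$. Taking $P=M_t$ in (3) now gives

$$\langle N-M_t,Z\rangle\le\Delta(N,M_t)-\Delta(N,M_{t+1})+\Delta(M_t,Q).$$

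Finally, $(I-J)^{-1}-I-J=J^2(I-J)^{-1}\preceq2J^2$, so

$$\Delta(M_t,Q)=\operatorname{Tr}\big(S[(I-J)^{-1}-I-J]\big)\le2\operatorname{Tr}(SJ^2)=2\|SZS^{1/2}\|_F^2.\qquad\square$$

**Lemma A.2.** *Given $M\in\mathcal M$, one can sample $U,V$ with $k$ orthonormal columns each, without knowing $G$, such that $\mathbb E[\operatorname{Tr}(U^\top GV)]=\langle M,C\rangle$.*

*Proof.* Let $F$ be twice the upper right $d_x\times d_y$ block of $M$, so that $\langle F,G\rangle=\langle M,C\rangle$. Since $F$ is a block of $2M-I$, we have $\|F\|\le1$. Write $M$ as a sum of matrices $(f,g)(f,g)^\top$. The inequality $\|2fg^\top\|_*\le\|f\|^2+\|g\|^2$ gives $\|F\|_*\le\operatorname{Tr}M=k$.

Take an SVD $F=\sum_is_iu_iv_i^\top$ with $\min\{d_x,d_y\}$ terms, and choose $p_i\in[s_i,1]$ with $\sum_ip_i=k$. Partition $[0,k)$ into half-open intervals of lengths $p_i$. Draw $\theta$ uniformly from $[0,1)$ and select the intervals containing $\theta,\theta+1,\dots,\theta+k-1$. This selects exactly $k$ indices, and selects $i$ with probability $p_i$.

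For each selected $i$, put $u_i$ in $U$ and $\pm v_i$ in $V$, where the random sign has mean $s_i/p_i$. Then $\mathbb E[UV^\top]=F$. $\square$

*Proof of Lemma 2.1.* Drop the index $t$, and put $K=ab^\top+ba^\top$ and

$$\alpha=a^\top Sa,\qquad\beta=b^\top Sb,\qquad\alpha'=a^\top Ma,\qquad\beta'=b^\top Mb .$$

Suppose first that $16w^2\alpha\beta\le1$, so that $Z=wK$. Then $\|S^{1/2}ZS^{1/2}\|\le2w\sqrt{\alpha\beta}\le1/2$, and

$$2\|SZS^{1/2}\|_F^2\le2w^2\big(\sqrt{\alpha'\beta}+\sqrt{\alpha\beta'}\big)^2\le4w^2(\alpha'\beta+\alpha\beta')\le w^2R .$$

Lemma A.1 gives the claim.

Otherwise $Z=aa^\top/(2\alpha)$ and $1/\alpha<16w^2\beta$. In this case

$$\|S^{1/2}ZS^{1/2}\|=\frac12,\qquad 2\|SZS^{1/2}\|_F^2=\langle M,Z\rangle=\frac{\alpha'}{2\alpha}.$$

The scalar inequality $2w|uv|\le u^2/(2\alpha)+2\alpha w^2v^2$ implies

$$\pm wK\preceq Z+2\alpha w^2bb^\top .$$

Take the inner product of the plus version with $N$ and of the minus version with $M$, and add:

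$$w\langle N-M,K\rangle\le\langle N-M,Z\rangle+2\langle M,Z\rangle+2\alpha w^2(b^\top Nb+\beta').$$

Apply Lemma A.1 to the first term on the right. Apart from the divergences, the terms sum to

$$\frac{3\alpha'}{2\alpha}+2\alpha w^2(b^\top Nb+\beta')\le24w^2\alpha'\beta+2\alpha w^2(b^\top Nb+\beta')\le w^2R.\qquad\square$$

*Proof of Theorem 2.2.* Let $N$ be an optimum of (2), so that $\langle N,C\rangle=\sum_{i\le k}\rho_i$. Let $\mathbb E_t$ denote expectation over query $t$ given the past. Pairs with $a=0$ contribute nothing to $C$, so

$$\mathbb E_t[w_t(a_tb_t^\top+b_ta_t^\top)]=\eta C .$$

By Cauchy–Schwarz, $\operatorname{Tr}S_t\le\sqrt{kd}$. Since $\mathbb E[aa^\top]\preceq I$, the definition of $q_t$ gives

$$\frac{a^\top M_ta}{q_t(a)}\le2k,\qquad\frac{a^\top S_ta}{q_t(a)}\le2\sqrt{kd}.$$

One of the two factors $1/q_t$ in $w_t^2$ converts $\mathbb E_t$ into an expectation under $\mathcal D$. The other is absorbed by these bounds. Using $\mathbb E[bb^\top]\preceq I$,

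$$\mathbb E_t[w_t^2R_t]\le\eta^2\Big(48k\operatorname{Tr}S_t+2\sqrt{kd}\,\operatorname{Tr}(4M_t+2N)\Big)\le60\,\eta^2k\sqrt{kd}.$$

Also $\Delta(N,M_1)\le2\sqrt{kd}$. Sum Lemma 2.1 over $t$, drop the last divergence, take expectations and divide by $\eta T$:

$$\mathbb E\langle N-\bar M,C\rangle\le\frac{2\sqrt{kd}}{\eta T}+60\,\eta k\sqrt{kd}=4\sqrt{30}\;k\sqrt{d/T}.$$

Lemma A.2 and $4\sqrt{30}<22$ finish the proof. $\square$

*Proof of Theorem 2.3.* We use the matrix Bernstein inequality [19, Theorem 1.4]. For i.i.d. centered symmetric $X_i$ of dimension at most $d$, with $\|X_i\|\le R$ and $\|\mathbb EX_i^2\|\le v$, it gives

$$\mathbb P\Big\{\Big\|\frac1n\sum_iX_i\Big\|>\gamma\Big\}\le2d\exp\Big(-\frac{n\gamma^2/2}{v+R\gamma/3}\Big).$$

The whitened vector $(a,b)$ has squared norm at most $2B/r$, and its second moment has norm at most $2$. We may therefore take $R=2B/r$ and $v=4B/r$ for its centered outer product. The same values work for the whitened unpaired draws.

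With probability at least $1-\delta$, both empirical second moments are within $\gamma$ of their means. On this event, the pool average of $ab^\top$ is $G+E$ with $\|E\|\le\gamma$, and

$$(1-\gamma)C_x\preceq\hat C_x\preceq(1+\gamma)C_x,$$

$$\frac1n\sum_iy_iy_i^\top\preceq(1+\gamma)C_y\preceq\hat C_y\preceq(1+4\gamma)C_y .$$

The last inequality uses $\gamma\le1/5$. Hence Theorem 2.2 applies to the pool.

Let $P=C_x^{1/2}\hat C_x^{-1/2}$ and $Q=C_y^{1/2}\hat C_y^{-1/2}$. Their squared singular values lie in $[\frac1{1+\gamma},\frac1{1-\gamma}]$ and $[\frac1{1+4\gamma},\frac1{1+\gamma}]$, respectively. The constraint bounds follow, since $\tilde U^\top C_x\tilde U=U^\top P^\top PU$ and $\tilde V^\top C_y\tilde V=V^\top Q^\top QV$.

The whitened cross-moment of the pool is $G'=P^\top(G+E)Q$, and $\|P^\top EQ\|\le1.03\gamma$. Its $i$-th singular value is therefore at least

$$\frac{\rho_i}{\sqrt{(1+\gamma)(1+4\gamma)}}-1.03\gamma\ge\rho_i-3.53\gamma .$$

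Moreover,

$$\operatorname{Tr}(\tilde U^\top C_{xy}\tilde V)=\operatorname{Tr}(U^\top P^\top GQV)\ge\operatorname{Tr}(U^\top G'V)-1.03k\gamma .$$

Combining these two bounds with Theorem 2.2 for $G'$ proves the claim. $\square$

## B Two-Round Sampling for CCA

If $(U,V)$ and $(U_*,V_*)$ are top-$k$ singular vectors of $\hat G$ and $G$, respectively, then

$$\operatorname{err}(U,V)\le\langle U_*V_*^\top-UV^\top,\ G-\hat G\rangle\le\min\big\{2k\|\hat G-G\|,\ 2\sqrt k\,\|\hat G-G\|_F\big\}.\tag{4}$$

*Proof of Proposition 3.1.* Each summand has mean $G$ and expected squared Frobenius norm at most $d_x\mathbb E\|b\|^2=d_xd_y$. Thus $\mathbb E\|\hat G-G\|_F^2\le d_xd_y/T$, and (4) applies. $\square$

We use the Golden–Thompson inequality, $\operatorname{Tr}e^{H+Z}\le\operatorname{Tr}(e^He^Z)$ for symmetric $H$ and $Z$, and two further results.

**Lemma B.1** ([19, Corollary 3.3]). *For fixed symmetric $H$ and random symmetric $Z$,*

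$$\mathbb E\operatorname{Tr}e^{H+Z}\le\operatorname{Tr}\exp(H+\log\mathbb Ee^Z).$$

**Lemma B.2** (from [21, Theorem I]). *Let $X_1,\dots,X_n$ be i.i.d. copies of a $d_x\times d_y$ matrix $X$ with $\|X\|\le R$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le v$. Then*

$$\Big(\mathbb E\Big\|\frac1n\sum_iX_i-\mathbb EX\Big\|^2\Big)^{1/2}\le\sqrt{\frac{12Lv}{n}}+\frac{24LR}{n}.$$

Here we have bounded the constant $4(1+2\lceil\log d\rceil)$ of [21] by $12L$.

Below, $s=\operatorname{Tr}\Sigma_a$. Pairs with $a=0$ are never queried and contribute nothing to $G$ or $\Gamma$, so we omit them from all integrals.

*Proof of Lemma 3.2.* Let $\omega=\|b\|^2/\|a\|^2$ for a pair queried from $p$, and define $h(\lambda)=\mathbb E_p[\omega/(\omega+\lambda)]$. Since $\mathbb E_p\omega\le\operatorname{Tr}\Sigma_b/s$,

$$\mathbb E\lambda\le\frac{n\operatorname{Tr}\Sigma_b}{sL},\qquad\lambda h(\lambda)\le\frac{\operatorname{Tr}\Sigma_b}{s}.\tag{5}$$

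Write $\lambda=(\omega_1+\dots+\omega_n)/L$, and let $\omega_0$ be one more independent copy. Since $L\ge1$, exchangeability gives

$$\mathbb Eh(\lambda)\le L\;\mathbb E\frac{\omega_0}{\omega_0+\dots+\omega_n}\le\frac L{n+1}.\tag{6}$$

Now condition on $\lambda$. We first bound $\sum_tZ_t$. Let $\theta=a_t^\top M_ta_t/\|a_t\|^2\le1$ and $\omega=\|b_t\|^2/\|a_t\|^2$. Then

$$\langle M_t,Z_t\rangle=\frac{\omega\theta}{\omega+\lambda\theta}\le\frac{\omega}{\omega+\lambda}.$$

As $0\preceq Z_t\preceq I$, we have $e^{Z_t}\preceq I+2Z_t$. By Golden–Thompson, step $t$ increases $\log\operatorname{Tr}\exp(\sum_iZ_i)$ by at most $2\langle M_t,Z_t\rangle$. Its initial value is $\log d_x\le L$, so

$$\mathbb E\Big[\Big\|\sum_tZ_t\Big\|\ \Big|\ \lambda\Big]\le L+2nh(\lambda).\tag{7}$$

Next we pass to the conditional means

$$P_t=\mathbb E_tZ_t=\frac1s\,\mathbb E[z_{M_t}(a,b)\,aa^\top],$$

where $\mathbb E_t$ averages over the pair $(a_t,b_t)$ given the past. Since $e^{-Z_t}\preceq I-Z_t/2$, we have $\log\mathbb E_te^{-Z_t}\preceq-P_t/2$. By Lemma B.1, $\operatorname{Tr}\exp\big(\sum_{i\le t}(P_i/2-Z_i)\big)$ is a supermartingale starting at $d_x$. By Jensen's inequality, the largest eigenvalue of $\sum_t(P_t/2-Z_t)$ has mean at most $L$. Together with (7), this gives

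$$\mathbb E\Big[\Big\|\sum_tP_t\Big\|\ \Big|\ \lambda\Big]\le4L+4nh(\lambda).$$

The map $M\mapsto z_M(a,b)$ is convex, so $\Gamma\preceq\frac sn\sum_tP_t$. Therefore

$$\mathbb E[\|\Gamma\|\mid\lambda]\le4s\big(L/n+h(\lambda)\big).$$

Averaging with (6) gives the first claim. Multiplying by $\lambda$ and averaging with (5) gives the second. $\square$

*Proof of Theorem 3.3.* Condition on the first round. Since $\operatorname{Tr}\bar M=1$,

$$q(a)\ge\frac{\|a\|^2}{2s}+\frac{a^\top\bar Ma}{2\|\Sigma_a\|}.\tag{8}$$

*Bias.* A discarded pair has $z_{\bar M}>1/2$. For unit vectors $u,v$, Cauchy–Schwarz gives

$$\big(u^\top(G-\mathbb E_qX)v\big)^2\le\mathbb E[2z_{\bar M}(u^\top a)^2]\;\mathbb E[(v^\top b)^2]\le2\|\Gamma\|\|\Sigma_b\|.$$

*Variance.* The first term of (8) gives $\mathbb E_q[X^\top X]\preceq2s\Sigma_b$. By the second term, a retained pair satisfies

$$\|b\|^2\le2z_{\bar M}\,\lambda\,a^\top\bar Ma\le4z_{\bar M}\,\lambda\|\Sigma_a\|\,q(a).$$

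Hence $\mathbb E_q[XX^\top]\preceq4\lambda\|\Sigma_a\|\Gamma$. In Lemma B.2 we may take $v=2s\|\Sigma_b\|+4\lambda\|\Sigma_a\|\|\Gamma\|$.

*Range.* By (8) and the AM–GM inequality, $q(a)^2\ge\|a\|^2\,a^\top\bar Ma/(s\|\Sigma_a\|)$. We may therefore take $R^2=\lambda s\|\Sigma_a\|$.

Let $W=s\|\Sigma_b\|+\|\Sigma_a\|\operatorname{Tr}\Sigma_b$. Averaging over the first round with Lemma 3.2 and (5),

$$\mathbb E\|G-\mathbb E_qX\|^2\le\frac{16LW}n,\qquad\mathbb Ev\le32W,\qquad\mathbb ER^2\le\frac{nW}L .$$

Lemma B.2 and Minkowski's inequality give

$$\big(\mathbb E\|\hat G-G\|^2\big)^{1/2}\le(4+\sqrt{384}+24)\sqrt{LW/n}\le48\sqrt{LW/n}.$$

For whitened views $W=d$, and (4) gives the last claim. $\square$

*Proof of Corollary 3.4.* For the first part, let $(a,b)$ be $\sqrt N$ times a uniformly random row of $(A,Y)$. Then $G=A^\top Y$ and $W=(\operatorname{sr}(A)+\operatorname{sr}(Y))\|A\|^2\|Y\|^2$.

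For the second part, we may replace $A$ by an orthonormal basis of its range. Put $E=Y-AA^\top Y$, and for a candidate $X$ put $D=A^\top(Y-AX)$. Then $(Y-AX)^\top(Y-AX)=E^\top E+D^\top D$. The optimal value is thus $\|E\|^2$, and $\|Y-AX\|^2\le\|E\|^2+\|D\|^2$.

Apply Algorithm 2 to $(A,Y-AX)$ with $n\ge48^2dL/\theta$, and add its output to $X$. Since $W\le d\|Y-AX\|^2$,

$$\mathbb E\|D_{\rm new}\|^2\le\theta\big(\|E\|^2+\mathbb E\|D\|^2\big).$$

To initialize, we use the theorem of [12] that least squares on $d_x$ volume-sampled rows has expected loss at most $d_x+1$ times the optimum, for every response vector. Applied to each column of $Y$, it gives $\mathbb E\|D\|^2\le d_x\|E\|_F^2\le d_xd_y\|E\|^2$.

After $\lceil\log_2(d_xd_y)\rceil$ refinements with $\theta=1/2$, we have $\mathbb E\|D\|^2\le2\|E\|^2$. One more refinement with $\theta=\epsilon/3$ finishes the proof. $\square$

## C Lower Bounds

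All the constructions hide independent uniform signs $\sigma_{ij}$, for $i\le k$ and $j\le m$. A *flip of coin $(i,j)$* is a fresh sign $\zeta$ with mean $\gamma\sigma_{ij}$, where $0<\gamma\le1$. Each observed pair reveals at most one flip. Everything else the learner sees, including which coin is flipped, is independent of $\sigma$ given the past.

By Bayes' rule, the posterior of $\sigma$ is a product measure. Let $\mu_{ij}$ be its means. A flip of a coin with current posterior mean $\mu$ equals $\zeta$ with probability $(1+\gamma\mu\zeta)/2$, and changes that mean to

$$\mu'=\frac{\mu+\gamma\zeta}{1+\gamma\mu\zeta}.\tag{9}$$

**Lemma C.1.** *Suppose that $G$ or $G^\top$ equals $\frac\gamma{\sqrt m}\sum_{i,j}\sigma_{ij}f_ie_{ij}^\top$, where $(f_i)$ and $(e_{ij})$ are orthonormal families independent of $\sigma$. If the expected number of flips is at most $n$ and $\gamma=\min\{1,\frac12\sqrt{km/n}\}$, then $\mathbb E[\operatorname{err}]\ge k\gamma/2$.*

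*Proof.* We may reveal both families to the learner before it answers. The matrix $G$ has $k$ singular values equal to $\gamma$, so the optimum is $k\gamma$.

Each $\mu_{ij}$ is a martingale starting at zero. By (9), a flip increases its square in conditional expectation by $\gamma^2(1-\mu^2)^2/(1-\gamma^2\mu^2)\le\gamma^2$. At the end, therefore, $\mathbb E\sum\mu_{ij}^2\le\gamma^2n$. Since $\|UV^\top\|_F=\sqrt k$,

$$\mathbb E\langle UV^\top,G\rangle\le\sqrt k\;\mathbb E\big\|\mathbb E[G\mid\text{data}]\big\|_F\le\gamma^2\sqrt{kn/m}\le k\gamma/2.\qquad\square$$

*Proof of Theorem 4.1.* Below, $\varepsilon$ is a fresh uniform sign, and $(e_i)$ and $(e_{ij})$ are families of distinct coordinate vectors. Unused coordinates of either view are filled with independent uniform signs. In each construction, $C_x$ and $C_y$ are identity matrices, neither marginal depends on the hidden parameters, and $G$ has the form in Lemma C.1. A lower bound on average over the hidden parameters holds for at least one value of them.

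*Adaptive learners.* Let $m=\lfloor\max\{d_x,d_y\}/k\rfloor$, so that $km\ge d/4$. Draw $(i,j)$ uniformly and flip that coin. The view of smaller dimension is $\sqrt k\,\varepsilon e_i$, and the other is $\sqrt{km}\,\varepsilon\zeta e_{ij}$. Given either view, the other reveals one fresh flip. Lemma C.1 with $n=T$ gives

$$\mathbb E[\operatorname{err}]\ge\frac k2\min\Big\{1,\frac14\sqrt{d/T}\Big\}.$$

*One-round learners.* Let $m=\lfloor d_y/k\rfloor\ge d_y/(2k)$. Hide also a uniformly random injection $\pi:\{1,\dots,k\}\to\{1,\dots,d_x\}$. Draw $h$ uniformly and set $x=\sqrt{d_x}\,\varepsilon e_h$. If $h=\pi(i)$, draw $j$ uniformly, flip coin $(i,j)$, and set $y=\sqrt{d_xm}\,\varepsilon\zeta e_{ij}$. Otherwise these $km$ coordinates of $y$ are zero. Here $f_i=e_{\pi(i)}$.

The queries are independent of $\pi$, so the expected number of flips is $n=Tk/d_x$. Lemma C.1 gives

$$\mathbb E[\operatorname{err}]\ge\frac k2\min\Big\{1,\sqrt{\frac{d_xd_y}{8kT}}\Big\}\ge\frac16\min\Big\{k,\sqrt{\frac{kd_xd_y}T}\Big\}.$$

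*Passive learners.* By scaling, assume $r=1$, and take $m=1$. With probability $2k/B$, draw $i$ uniformly, flip its coin, and set $x=\sqrt{B/2}\,\varepsilon e_i$ and $y=\sqrt{B/2}\,\varepsilon\zeta e_i$. Otherwise these coordinates are zero. Both squared norms are at most $B/2+d\le B$. Lemma C.1 with $n=2kT/B$ gives

$$\mathbb E[\operatorname{err}]\ge\frac k2\min\{1,\sqrt{B/(8T)}\}\ge\frac k6\min\{1,\sqrt{B/T}\}.\qquad\square$$

*Proof of Theorem 4.2.* The first part follows from Theorem 4.1(2) with $k=1$ and (4).

For the second part, use the adaptive construction with $k=d_x$ and $m=1$, so that $G=\gamma\operatorname{diag}(\sigma)$. This time set $\gamma^2=\min\{1/4,\ k\log k/(8T)\}$.

Let $\Phi=-\sum_i\log(1-\mu_i^2)$. By (9), a flip changes $\Phi$ by

$$-\log(1-\gamma^2)+2\log(1+\gamma\mu\zeta),$$

whose conditional mean is at most $\frac43\gamma^2+2\gamma^2\mu^2\le4\gamma^2$. At the end, $\mathbb E\Phi\le\frac12k\log k$. By Markov's inequality, $\Phi\le k\log k$ with probability at least $1/2$.

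On that event, the AM–GM inequality gives $\sum_i(1-\mu_i^2)\ge ke^{-\Phi/k}\ge1$. The posterior probability of guessing every sign correctly is then at most

$$\prod_i\frac{1+|\mu_i|}2\le\exp\Big(-\frac14\sum_i(1-\mu_i^2)\Big)\le e^{-1/4}.$$

If $\|\hat G-G\|<\gamma$, the diagonal of $\hat G$ identifies every sign. Hence

$$\mathbb E\|\hat G-G\|\ge\frac{1-e^{-1/4}}2\,\gamma\ge\frac1{30}\min\{1,\sqrt{k\log k/T}\}.$$

It remains to transfer both bounds to fixed matrices. In both constructions, $x$ is uniform on a finite set and $y$ is bounded. Let the rows of $\sqrt NA$ list each value of $x$ equally often, and draw the rows of $\sqrt NY$ independently from the corresponding conditional laws. Reading a new row of $Y$ is then exactly one query.

We have $\|A\|=1$, and as $N\to\infty$, $\mathbb E\|Y\|\to1$ and $\mathbb E\|A^\top Y-G\|\to0$. An algorithm with expected relative error at most $\epsilon$ on all matrices would therefore estimate $G$ with expected error at most $\epsilon+o(1)$, using the same number of queries and rounds. So $\epsilon$ obeys the same lower bounds. $\square$
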